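# On the Convergence of the EM Algorithm for Privacy Preserving Distribution Reconstruction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When individual records are masked by additive noise, their distribution can still be estimated from the masked values. Agrawal and Aggarwal gave an Expectation Maximization (EM) algorithm for this task, and stated that it converges to the unique maximum likelihood estimate (MLE). This paper gives a short proof of convergence which uses only the inequality between weighted arithmetic and geometric means and the compactness of the simplex. We show that if the likelihood is not identically zero, then the iterates converge to an MLE from every strictly positive starting point. In particular, they converge to the unique MLE whenever there is only one; uniqueness itself is known to fail for some data. The convergence result is classical, and our contribution is the proof. It needs no optimality conditions, no identities for the Kullback–Leibler divergence, and no lemma that the likelihood increases.

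**Categories and Subject Descriptors**

G.3 [Probability and Statistics]: Statistical Computing

**General Terms**

Algorithms, Theory

## 1. INTRODUCTION

Many data mining tasks depend on the distribution of an attribute and not on its value for any one person. In the approach of Agrawal and Srikant [2], each user therefore reports $z_j=x_j+y_j$, where $x_j$ is private and $y_j$ is drawn from a public noise distribution. Agrawal and Aggarwal [1] proposed to fit a histogram to the hidden values by an EM algorithm. Their main result [1, Theorem 4.4] says that the iterates converge to the unique MLE. They derive it from strict concavity of the log-likelihood and a general theorem of Wu [10].

ElSalamouny and Palamidessi [6] pointed out two difficulties with this argument:

- The log-likelihood need not be strictly concave, and there may be many MLEs.
- An MLE may lie on the boundary of the parameter set and fail to be stationary, in which case the theorem quoted from [10] does not apply.

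The correct statement is that the iterates converge to an MLE, which is the unique MLE whenever uniqueness holds. The same iteration occurs in portfolio selection [4] and in emission tomography [9], and this statement goes back to Csiszár and Tusnády [5] and to Vardi, Shepp and Kaufman [9]. Iusem [8] gave a shorter proof. The two simplest proofs known to us are those of Byrne and Lee [3, Section 11] and Zhao [11, Section 2]. The first rests on Pythagorean identities for the Kullback–Leibler (KL) divergence, and the second on the Karush–Kuhn–Tucker (KKT) conditions. Both also establish that every step increases the likelihood.

Section 2 describes the algorithm, and section 3 contains the whole proof. Section 4 compares it with the earlier ones, and section 5 concludes.

### 1.1 Contributions of this paper

We prove the convergence theorem, with boundary maximizers and non-unique maximizers included, by making two simplifications.

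First, we obtain the key inequality from a single comparison of an arithmetic mean with a geometric mean. The inequality is a slightly weakened, multiplicative form of one due to Byrne and Lee [3, (11.6)]. Our derivation replaces their divergence calculus, and it does not use the KKT conditions on which Zhao's version depends.

Second, we show that nothing else about the likelihood is required beyond its continuity. In particular, the proof does not use the ascent property of EM. That property, and the known $O(1/k)$ bound on the likelihood gap, follow afterwards from the same inequality.

## 2. THE RECONSTRUCTION PROBLEM

The model of [1] divides the data domain into intervals $\Omega_1,\dots,\Omega_K$ of finite positive lengths $m_1,\dots,m_K$. The unknown density equals $\theta_i$ on $\Omega_i$. It is convenient to work with the masses $p_i=m_i\theta_i$, which range over the simplex

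$$\Delta=\Big\{p\in\mathbb R^K: p_i\ge 0,\ \sum_i p_i=1\Big\}.$$

Let $z_1,\dots,z_N$ be the reported values, and let $Y$ be the noise. The density of the perturbed variable at $z_j$ is

$$f_j(p)=\sum_{i=1}^K a_{ji}\,p_i,\qquad\text{where } a_{ji}=\frac{\Pr(z_j-Y\in\Omega_i)}{m_i}\ge 0 .$$

We use no property of the $a_{ji}$ other than nonnegativity. An MLE is a maximizer over $\Delta$ of the $N$th root of the likelihood,

$$G(p)=\prod_{j=1}^N f_j(p)^{1/N}.$$

This function is continuous on all of $\Delta$, so an MLE exists. We assume throughout that $G$ is not identically zero, since otherwise the algorithm is undefined. Equivalently, for each $j$ some $a_{ji}$ is positive.

The following example shows that the non-uniqueness observed in [6] occurs with additive noise, for every sample size.

**Example 1.** Let $\Omega_1=[0,\frac12)$ and $\Omega_2=[\frac12,1]$, and let $Y$ be uniform on $[-1,1]$. Whatever the private values in $[0,1]$ are, all the $z_j$ fall in $[0,1]$ with probability $2^{-N}$. In that event every $a_{ji}$ equals $\frac12$. Hence $G$ is constant, and every point of $\Delta$ is an MLE. ■

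Thus uniqueness has to be a hypothesis. It holds when the log-likelihood is strictly concave, as [1] takes it to be. This is the case if the matrix $(a_{ji})$ has rank $K$; see [7, Theorem 1] for the exact condition.

### 2.1 EM Reconstruction Algorithm

For $p\in\Delta$ with $G(p)>0$, define the update $p'$ by

$$p'_i=p_i\,g_i(p),\qquad g_i(p)=\frac1N\sum_{j=1}^N\frac{a_{ji}}{f_j(p)}. \tag{1}$$

The algorithm is as follows.

1. Choose $p^0\in\Delta$ with all coordinates positive.
2. For $k=0,1,2,\dots$, set $p^{k+1}=(p^k)'$.

Dividing (1) by $m_i$ gives the update of [1, Section 4.2]. The starting point used there, $\theta_i=1/K$, need not have total mass one. Since $p'$ is unchanged when $p$ is rescaled, normalizing it affects no later iterate.

For $q\in\Delta$ with $G(q)>0$, the E-step weights $w_{ij}=a_{ji}q_i/(Nf_j(q))$ satisfy

$$\sum_i w_{ij}=\frac1N,\qquad \sum_j w_{ij}=q'_i. \tag{2}$$

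They therefore sum to one, and $q'\in\Delta$. For each $j$ some $w_{ij}$ is positive, and then $a_{ji}q'_i>0$; so $G(q')>0$. Since $G(p^0)>0$, all the iterates are defined. The update is continuous wherever $G>0$.

## 3. CONVERGENCE PROPERTIES OF THE ALGORITHM

We use the weighted arithmetic–geometric mean (AM–GM) inequality: if the $w_s$ are positive with sum one and $x_s\ge0$, then $\prod_s x_s^{w_s}\le\sum_s w_sx_s$, with equality only when all the $x_s$ are equal.

### 3.1 A Measure of Progress

Fix $q\in\Delta$ with $G(q)>0$. In this subsection, $i$ runs over the indices with $q'_i>0$. Define

$$M_q(p)=\prod_i p_i^{\,q'_i}.$$

This is a continuous function from $\Delta$ to $[0,1]$, and **its only maximizer is $q'$**. Indeed, AM–GM gives

$$\frac{M_q(p)}{M_q(q')}=\prod_i\Big(\frac{p_i}{q'_i}\Big)^{q'_i}\le\sum_i p_i\le1,$$

and equality throughout forces every ratio $p_i/q'_i$ to be $1$, so that $p=q'$.

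**PROPOSITION 3.1.** *If $p,q\in\Delta$ and $G(p),G(q)>0$, then*

$$M_q(p')\ \ge\ \frac{G(q)}{G(p)}\,M_q(p). \tag{3}$$

PROOF. Take the weights $w_{ij}$ of (2), keeping only the positive ones. For these pairs $a_{ji}>0$, so $g_i(p)>0$, and we may put

$$x_{ij}=\frac{f_j(q)}{f_j(p)\,g_i(p)}.$$

We compute the geometric mean from (2), and the arithmetic mean from (1):

$$\frac{G(q)}{G(p)\prod_i g_i(p)^{q'_i}}
=\prod_{i,j}x_{ij}^{\,w_{ij}}
\ \le\ \sum_{i,j}w_{ij}x_{ij}
=\sum_i\frac{q_i}{g_i(p)}\sum_j\frac{a_{ji}}{Nf_j(p)}
=\sum_i q_i\le1 .$$

Since $M_q(p')=M_q(p)\prod_i g_i(p)^{q'_i}$, this gives (3). ■

### 3.2 Convergence of the Iterates

**THEOREM 3.1.** *If the likelihood is not identically zero and all coordinates of $p^0$ are positive, then the EM sequence $\{p^k\}$ converges to an MLE. In particular, if the MLE is unique, then the sequence converges to it.*

PROOF. Let $q$ be any MLE. We have $M_q(p^0)>0$, and (3) gives inductively

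$$\frac{M_q(p^{k+1})}{M_q(p^k)}\ \ge\ \frac{G(q)}{G(p^k)}\ \ge\ 1. \tag{4}$$

So $M_q(p^k)$ is nondecreasing and at most $1$, and it converges to a positive limit. The left side of (4) then tends to $1$, whence $G(p^k)\to G(q)$. Thus every limit point of $\{p^k\}$ is an MLE. Since $\Delta$ is compact, this already settles the case of a unique MLE.

In general, choose the MLE $q$ to be a limit point. By continuity of the update, $q'$ is also a limit point. Since $M_q(p^k)$ converges, $M_q$ takes the value $M_q(q')$ at every limit point. But $q'$ is the only maximizer of $M_q$. Hence $q'$ is the only limit point, and $p^k\to q'$. ■

As $\theta_i=p_i/m_i$, the theorem holds equally for the densities of [1]. Two further known facts, due to Cover [4] and Zhao [11, Corollary 1] in the form below, now come at almost no cost. Neither was used above.

**OBSERVATION 3.1.** *Under the assumptions of Theorem 3.1, $G(p^k)$ is nondecreasing, and*

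$$\ln\max_\Delta G-\ln G(p^k)\le\frac{\ln(1/\min_i p^0_i)}{k+1}.$$

PROOF. The two-step derivation from (3) is in the appendix. ■

## 4. COMPARISON WITH EARLIER PROOFS

Up to a constant, $-\ln M_q(p)$ is the KL divergence $D(q'\|p)$. Our measure of progress is therefore the one which has been standard since [5, 9]. The device of taking a limit point as the comparison point is also classical. What we have reduced is the work needed to make these ideas apply.

*Byrne and Lee* [3] give the closest argument. In our notation, their inequality (11.6) is the logarithm of (3), strengthened by a nonnegative term $D(q'\|q)$. They also compare the iterates with the update of a limit point, and they obtain optimality from the boundedness of the same potential. They reach the inequality by introducing two families of arrays, applying two Pythagorean identities to them, and using a contraction inequality for the divergence. They then use the ascent property to compare the limit point with the iterates. In section 3, one AM–GM step replaces the identities and the contraction inequality, and starting from an MLE makes the ascent property unnecessary.

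*Zhao* [11, Lemma 3] proves the case of (3) in which $q$ is an MLE, by applying Jensen's inequality for each $i$ separately. A related recursion appears in [8]. Zhao's weights sum to one only because $g_i(q)=1$ on the support of $q$, so he must first invoke the KKT conditions. We instead average over $i$ and $j$ together, with $g_i(p)$ placed inside the quantity being averaged. These weights sum to one for every admissible $q$, and we never need to know that an MLE is a fixed point.

The table lists what each proof uses, as written. All three also use compactness.

| | Byrne and Lee [3] | Zhao [11] | Section 3 |
|---|---|---|---|
| KKT conditions | no | yes | no |
| Ascent property | yes | yes | no |
| Pythagorean identities | two | none | none |
| Inequalities | nonnegativity and contraction of KL | Jensen (twice), Pinsker | AM–GM (twice) |

## 5. CONCLUSIONS AND SUMMARY

We have given an elementary proof that the EM reconstruction algorithm converges to an MLE, provided that it starts from a strictly positive point and the likelihood is not identically zero. This yields the convergence theorem of [1] whenever the MLE is unique, and Example 1 shows that the uniqueness asserted there cannot be proved in general. The argument consists of one comparison of means, which bounds the growth of a monomial along the iteration, and the fact that this monomial is bounded and has a single maximizer.

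## APPENDIX

### A. PROOF OF OBSERVATION 3.1

Apply (3) with $q=p^k$ and $p=p^{k+1}$. Since $p^{k+1}=q'$ maximizes $M_q$, we get

$$\frac{G(p^k)}{G(p^{k+1})}\le\frac{M_q(p^{k+2})}{M_q(p^{k+1})}\le1 .$$

Thus $G(p^k)$ is nondecreasing. Now let $q$ be an MLE, and multiply the inequalities (4) for the steps $0,\dots,k$. This gives

$$\Big(\frac{G(q)}{G(p^k)}\Big)^{k+1}\le\prod_{l=0}^k\frac{G(q)}{G(p^l)}\le\frac{M_q(p^{k+1})}{M_q(p^0)}\le\frac1{\min_i p_i^0}.$$

Taking logarithms yields the bound. ■
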